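# On the Slowest Convergence of the Iterative Method for a System of Bilinear Equations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The worst-case rate of the normalized iterative (alternating least squares) method is studied for bilinear equations with unknown vectors of lengths $2\le n\le m$, in the limit of many equations with positive definite input covariance. Write this rate as $k^{-1/\rho}$, where $k$ is the number of steps. For $n=2$ it is shown that $\rho=2m-3$, and independent zero mean inputs attain this value. In general $\log(\rho+2)=\Theta(n\log(2m/n))$, and $\rho=\Theta(m^{n-1})$ for fixed $n$. Independent inputs with unequal positive variances already make $\rho$ exponential in $n$. The slow runs start from open sets and converge to stationary points other than the true values. With finitely many noisy equations, they can converge to a global least squares solution.**

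## I. INTRODUCTION

Bai and Liu [2] studied the estimation of nonzero vectors $\mathbf x^*\in\mathbf R^m$ and $\mathbf y^*\in\mathbf R^n$ from data $d_i=\mathbf y^{*T}A(i)\mathbf x^*+v_i$, $i=1,\dots,N$. For independent zero mean inputs whose variances are constant along rows or along columns, their iterative method reaches the true values in one step from almost every start. For general inputs they state convergence to stationary points, and describe it as fast without giving a rate. This paper determines what rate can be guaranteed.

Let $2\le n\le m$, $M=\mathbf y\mathbf x^T$ and $M^*=\mathbf y^*\mathbf x^{*T}$. In the setting of [2], the cost $J_N=\frac1N\sum_i(d_i-\mathbf y^TA(i)\mathbf x)^2$ tends, as $N\to\infty$, to

$$J(\mathbf x,\mathbf y)=J(M)=\|M-M^*\|_\Phi^2+\sigma_v^2. \tag{I.1}$$

Here $\sigma_v^2$ is the noise variance, $\Phi$ is the second moment matrix of the entries of $A(i)$, and $\|M\|_\Phi^2=\mathrm{vec}(M)^T\Phi\,\mathrm{vec}(M)$. As in [2, Theorem 3.1], we assume $\Phi>0$. Gaussian inputs realize every such $\Phi$. For independent zero mean entries with variances $\sigma_{jl}^2>0$, we have $\|M\|_\Phi^2=\sum\sigma_{jl}^2M_{jl}^2$.

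Starting from $\mathbf x_0$, algorithm (III.14) of [2] computes

$$\bar{\mathbf y}_k=\arg\min_{\mathbf y}J(\mathbf x_{k-1},\mathbf y),\qquad \mathbf y_k=\pm\frac{\bar{\mathbf y}_k}{\|\bar{\mathbf y}_k\|},\qquad \mathbf x_k=\arg\min_{\mathbf x}J(\mathbf x,\mathbf y_k). \tag{I.2}$$

A *run* is the sequence $M_k=\mathbf y_k\mathbf x_k^T$ obtained when $\bar{\mathbf y}_1\ne0$. Define $\rho(n,m)$ as the infimum of the $\rho>0$ such that every run, for every cost (I.1), has a limit $M_\infty$ with

$$\|M_k-M_\infty\|=O(k^{-1/\rho}).$$

Unmarked norms are Euclidean or Frobenius. Constants in estimates along a run may depend on the cost and the run, and $f\asymp g$ means $cg\le f\le Cg$ with $c,C>0$. We prove that

$$\rho(2,m)=2m-3, \tag{I.3}$$

and that for $3\le n\le m$,

$$\max\Big\{2^{n-1},\Big(\frac{2m}{n^2}\Big)^{n-1},\Big(\frac m{3n}\Big)^{n-2}\Big\}\le\rho(n,m)+2\le E+1,\qquad E=\sum_j\binom{n-1}j\binom mj4^j. \tag{I.4}$$

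Since $E\le4^{n-1}\binom{m+n-1}{n-1}$, these bounds give the orders stated in the abstract. Also $E\le3^{n+m-1}$, so for $n=m$ the base of the exponential growth lies between 2 and 9. The exact value of $\rho$ for $n\ge3$ is not determined here.

Convergence of alternating methods to a single point is known from the Łojasiewicz gradient inequality [13], [14]. The explicit exponent of D'Acunto and Kurdyka [3], applied to tensor approximation in [7], gives $\rho+2\le4\cdot9^{n+m-2}$. At strict local minima, [6] improves this to $3^{n+m-1}+1$. Both bounds are exponential in $m$ even for $n=2$. The upper bound in (I.4) is polynomial in $m$ for fixed $n$, has the optimal degree, and covers nonisolated stationary points.

Fast convergence is known for isotropic Gaussian inputs [9] and for rank-one completion from positive starts [11]. Unequal weights are known to create spurious minima [15], and sublinear examples exist for higher order tensors [5]. We know of no earlier lower bound for (I.2) in which $\rho$ grows with the dimensions. Our constructions use the classical chain $t_{i+1}=t_i^D$; see Kollár [8]. The difficulty is to realize it when $\Phi$ is positive definite, or even diagonal, and the target $M^*$ has rank one.

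We need one elementary estimate. Let $\mathcal R$ be the manifold of rank-one matrices and $\nabla J$ the gradient on $\mathcal R$. For $c<J(0)$, the set $\{M\in\mathcal R:J(M)\le c\}$ is compact, and one step of (I.2) is an analytic map $T$ of this set into itself. Every run lies in such a set. So does a neighborhood of any stationary point in $\mathcal R$, because that point minimizes $J$ on the line it spans. On each such set,

$$\|T(M)-M\|\le C\|\nabla J(M)\|,\qquad J(M)-J(T(M))\asymp\|\nabla J(M)\|^2. \tag{I.5}$$

To see this, let $J'$ be the gradient in the space of all matrices. The functions $g_1=\|J'M^T\|/\|M\|$ and $g_2=\|J'^TM\|/\|M\|$ are Lipschitz, and $g_1+g_2\asymp\|\nabla J\|$. If $\bar M$ is the result of the first half step, then

$$\|\bar M-M\|\asymp g_1(M),\qquad \|T(M)-\bar M\|\asymp g_2(\bar M)=g_2(M)+O(g_1(M)).$$

Each half step lowers $J$ by the squared $\Phi$-norm of its displacement, and (I.5) follows. The argument applies to any strictly convex quadratic function of $M$.

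Section II constructs slow runs for independent inputs. Section III proves (I.3) and (I.4), and Section IV works out an example.

## II. A SPECIAL CASE: INDEPENDENT INPUTS

Call $M^\circ\in\mathcal R$ a *flat point of order* $L\ge3$ if, in some analytic coordinates $(u,s)\in\mathbf R^{n+m-2}\times\mathbf R$ centered at $M^\circ$,

$$J=J(M^\circ)+\|u\|^2+s^L. \tag{II.1}$$

For even $L$ this is a strict local minimum, which we call a *flat minimum*. Two observations will be used repeatedly.

First, for even $L$ it suffices to verify $J-J(M^\circ)\asymp\|u\|^2+s^L$. The Hessian in $u$ is then positive definite. The Morse lemma with parameter $s$ gives $J-J(M^\circ)=\|\tilde u\|^2+\chi(s)$, where $\chi(s)\asymp s^L$ is the local minimum over $u$. Hence $\chi=\tilde s^L$ for an analytic coordinate $\tilde s$.

Second, an example can be padded to larger dimensions. Append zeros to the true vectors, and let the new input entries be independent with zero mean and unit variance. If $\mathbf x',\mathbf y'$ are the old variables and $\mathbf x'',\mathbf y''$ the new ones, the cost gains $\|\mathbf x\|^2\|\mathbf y''\|^2+\|\mathbf y'\|^2\|\mathbf x''\|^2$. This preserves the form (II.1).

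*Lemma 2.1:* Let $M^\circ$ be a flat point of order $L$. For all $\mathbf x_0$ in some nonempty open set,

$$\|M_k-M^\circ\|\asymp k^{-1/(L-2)}.$$

*Proof:* Write $T(u,s)=(u^+,s^+)$. By (I.5), $u^+(0,s)=O(|s|^{L-1})$. At $s=0$, the same estimates give $s^+=O(\|u\|)$ and $\|u^+\|^2+(s^+)^L\le(1-c)\|u\|^2$. Since $L\ge3$, the matrix $\partial u^+/\partial u$ has operator norm less than one at the origin. Thus, near the origin and for some $\theta<1$,

$$\|u^+\|\le\theta\|u\|+C|s|^{L-1},\qquad |s^+-s|\le C(\|u\|+|s|^{L-1}).$$

Choose $K$ with $\theta K+C<K$, and let

$$\Omega=\{s>0,\ \|u\|<Ks^{L-1},\ \|u\|^2+s^L<\delta\}.$$

On $\Omega$ we have $s^+/s=1+O(s^{L-2})$, and $J$ does not increase. Hence $T(\Omega)\subset\Omega$ for small $\delta$.

Along a run in $\Omega$, put $\Delta_k=J(M_k)-J(M^\circ)\asymp s_k^L$. By (I.5),

$$\Delta_k-\Delta_{k+1}\asymp s_k^{2L-2}\asymp\Delta_k^{2-2/L}.$$

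So $\Delta_k\to0$, and the increments of $\Delta_k^{-(L-2)/L}$ lie between two positive constants. This gives $\|M_k-M^\circ\|\asymp s_k\asymp k^{-1/(L-2)}$.

Finally, the set of $\mathbf x_0$ with $M_1\in\Omega$ is open. It contains the right factor of every matrix in $\Omega$. ■

*Theorem 2.1:* Let $n=2$ and $m\ge2$, and let all entries of $M^*$ equal 1. Let the inputs be independent and zero mean, with

$$\sigma_{1l}^2=\cos^2\frac{l\pi}{2m+1},\qquad \sigma_{2l}^2=\sin^2\frac{l\pi}{2m+1},\qquad l=1,\dots,m.$$

Then $J$ has a flat point of order $2m-1$. From a nonempty open set of starts, (I.2) converges to it with error $\asymp k^{-1/(2m-3)}$.

*Proof:* Put $\phi_l=2l\pi/(2m+1)$, $\mathbf y=(z-1,z+1)^T$ and $Q_l=1-2z\cos\phi_l+z^2$. Completing the square in each $x_l$ gives

$$J-\sigma_v^2=\sum_{l=1}^mQ_l\Big(x_l-\frac{z-\cos\phi_l}{Q_l}\Big)^2+g(z),\qquad g(z)=\sum_{l=1}^m\frac{\sin^2\phi_l}{Q_l}. \tag{II.2}$$

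For $|z|<1$ we have $\sin\phi_l/Q_l=\sum_{p\ge0}z^p\sin((p+1)\phi_l)$. The coefficient of $z^p$ in $g$ is therefore

$$\frac14\sum_{l=0}^{2m}\big[\cos(p\phi_l)-\cos((p+2)\phi_l)\big].$$

The sum $\sum_{l=0}^{2m}\cos(p\phi_l)$ equals $2m+1$ if $2m+1$ divides $p$, and vanishes otherwise. Hence

$$g(z)=\frac{2m+1}4\cdot\frac{1-z^{2m-1}}{1-z^{2m+1}}. \tag{II.3}$$

Thus $g(z)=g(0)+s^{2m-1}$ for an analytic coordinate $s$ with the sign of $-z$. So (II.2) has the form (II.1) at $z=0$, $x_l=-\cos\phi_l$, and Lemma 2.1 applies. ■

With more rows, independent inputs produce an exponentially large order.

*Theorem 2.2:* Let $20\le n\le m$ and $L=2^{\lfloor(n-4)/8\rfloor}$. There are true values and independent zero mean inputs, all of positive variance, for which $J$ has a flat minimum of order $L$. From a nonempty open set of starts, (I.2) converges to it with error $\asymp k^{-1/(L-2)}$.

*Proof:* By padding, it suffices to treat $n=m=8r+12$ and $L=2^{r+1}$, with $r\ge1$. We first construct a weighted cost whose target need not have rank one. We then double its variables to obtain a cost of the form (I.1).

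*Step 1. An auxiliary cost.* Let $a,b,\alpha,\beta\in\mathbf R^{2r+3}$ be indexed by $0,\dots,2r+2$. Let $a^\circ$ be the unit vector in the direction $(1,\dots,1,2)$, and put

$$\alpha^\circ=a^\circ,\quad \beta_j^\circ=\sqrt2/a_j^\circ,\quad b^\circ=\beta^\circ/\|\beta^\circ\|^2,\quad \lambda=1/\|\beta^\circ\|,\quad \gamma=(a_0^\circ)^2.$$

Define linear forms, all vanishing at $a^\circ$, by

$$\ell_i(a)=a_{2i-1}+a_{2i}-2a_0-(a_{2i+1}-a_{2i+2})\quad(1\le i<r),\qquad \ell_r(a)=a_{2r-1}+a_{2r}-2a_0.$$

Let $S$ be the average of $I$ and the orthogonal projector onto their common kernel. Then $I/2\le S\le I$ and $a^T(I-S)a\asymp\sum_i\ell_i(a)^2$. Let $\mathcal P$ consist of the pairs $(0,0)$ and $(2i-1,2i)$, $1\le i\le r$. For $K>0$ and $0<\mu\le1/4$, define

$$F=\|a\alpha^T-S\|^2+\|b\beta^T-I\|^2+\sum_{(j,l)\in\mathcal P}(a_j\alpha_l-\gamma)^2+K\sum_j(a_j\beta_j-\sqrt2)^2+\mu Z,$$

$$Z=\lambda^2\|a\|^2\|\beta\|^2+\lambda^{-2}\|b\|^2\|\alpha\|^2-\|a\|^2\|\alpha\|^2-\|b\|^2\|\beta\|^2.$$

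In terms of $\eta=(a,b)$ and $\xi=(\alpha,\beta)$,

$$F=\text{const}+\sum_{j,l}\big(W_{jl}\eta_j^2\xi_l^2-2V_{jl}\eta_j\xi_l\big),\qquad |V_{jl}|<2W_{jl}. \tag{II.4}$$

To check the inequality, note that the first two terms and $\mu Z$ give $W=1-\mu$ and $|V|\le1$ on the blocks $(a,\alpha)$ and $(b,\beta)$. They give $W>0$ and $V=0$ on the other two blocks. The remaining terms add $(1,\gamma)$ or $(K,\sqrt2K)$ to some pairs $(W,V)$, which preserves the inequality.

*Step 2. The order of its minimum.* Fix the scaling by $\|a\|=1$. Write $p=\|\alpha\|$ and $p'=\|b\|\|\beta\|$, and let a hat denote normalization to unit length. Up to additive constants, the first two terms of $F$ are

$$(p-1)^2+p\big[(a-\hat\alpha)^TS(a-\hat\alpha)+a^T(I-S)a+\hat\alpha^T(I-S)\hat\alpha\big]$$

and $(p'-1)^2+p'\|\hat b-\hat\beta\|^2$. Moreover,

$$Z=(\lambda\|\beta\|-\lambda^{-1}\|b\|p)^2-(p-p')^2,\qquad \mu(p-p')^2\le\tfrac12\big[(p-1)^2+(p'-1)^2\big].$$

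Let $F^\circ$ be the value at the base point $(a^\circ,b^\circ,\alpha^\circ,\beta^\circ)$, and put $R(a)=\sum_j(a_j^{-2}-(a_j^\circ)^{-2})$. Near the base point we obtain

$$\begin{aligned}F-F^\circ\asymp{}&\|\alpha-a\|^2+\Big\|b-\frac{\beta}{\|\beta\|^2}\Big\|^2+\sum_j\Big(\beta_j-\frac{\sqrt2}{a_j}\Big)^2\\&+\sum_{(j,l)\in\mathcal P}(a_ja_l-\gamma)^2+R(a)^2+\sum_{i=1}^r\ell_i(a)^2.\end{aligned} \tag{II.5}$$

In the second line we substituted $\alpha=a$, $b=\beta/\|\beta\|^2$ and $\beta_j=\sqrt2/a_j$. The first line controls the resulting errors.

Let $t_i=a_{2i-1}-a_{2i}$ for $1\le i\le r$. The $t_i$ and the functions $a_ja_l-\gamma$, $(j,l)\in\mathcal P$, are local coordinates for $a_0,\dots,a_{2r}$. The Jacobian of $(\|a\|^2,R)$ in the last two entries of $a$ is nonsingular, because these entries are positive and different. Adding $R$ therefore gives coordinates on the sphere $\|a\|=1$.

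Where all the $a_ja_l-\gamma$, $(j,l)\in\mathcal P$, vanish, we have

$$\ell_i=\psi(t_i)-t_{i+1}\quad(i<r),\qquad \ell_r=\psi(t_r),\qquad \psi(t)=\sqrt{4\gamma+t^2}-\sqrt{4\gamma}\asymp t^2.$$

So $\ell_1,\dots,\ell_{r-1}$ can replace $t_2,\dots,t_r$ as coordinates. Let $s=t_1$, and let $u$ collect all quantities squared in (II.5) except $\ell_r$. On the curve $u=0$ we have $\ell_r\asymp s^{2^r}$. Hence

$$F-F^\circ\asymp\|u\|^2+s^{2^{r+1}}. \tag{II.6}$$

*Step 3. A rank-one target.* Index the rows by $(j,\epsilon)$ and the columns by $(l,\epsilon')$, with $\epsilon,\epsilon'=\pm1$. There are $8r+12$ of each. Let all entries of $M^*$ equal 2, and take the variances

$$\tfrac14\big(W_{jl}+\tfrac12\epsilon\epsilon'V_{jl}\big).$$

They are positive by (II.4). Substitute $y_{j,\epsilon}=\epsilon\eta_j+e_j$ and $x_{l,\epsilon'}=\epsilon'\xi_l+f_l$. Summing over the signs gives

$$J=\text{const}+F+G+\sum_{j,l}W_{jl}e_j^2f_l^2,$$

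$$G=\sum_{j,l}\big[W_{jl}(\xi_l^2e_j^2+\eta_j^2f_l^2)+(2V_{jl}\eta_j\xi_l-4W_{jl})e_jf_l\big].$$

It remains to make $G$ positive definite in $(e,f)$ at the base point. Split $e=(e_a,e_b)$ and $f=(f_\alpha,f_\beta)$. Since $a_j^\circ\beta_j^\circ=\sqrt2$, the mixed terms proportional to $K$ cancel, and

$$G=G_\mu+K\sum_j\big[(\beta_j^\circ)^2e_{a,j}^2+(a_j^\circ)^2f_{\beta,j}^2\big],$$

where $G_\mu$ does not depend on $K$. On the subspace $e_a=f_\beta=0$ we have $G_0\ge\|\beta^\circ\|^2\|e_b\|^2+\|f_\alpha\|^2$. Fix $\mu>0$ so small that $G_\mu$ is still positive definite there. This subspace is the kernel of the semidefinite form multiplying $K$, so $G$ is positive definite for large $K$.

By (II.6), $J-J(M^\circ)\asymp\|u\|^2+\|e\|^2+\|f\|^2+s^L$ near the base point. Lemma 2.1 gives the rate. ■

These slow limits differ from $M^*$, as they must. The minimum of (I.1) at $M^*$ is nondegenerate, so by (I.5) any run converging to it does so at least geometrically.

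## III. GENERAL CASES

From now on, $\Phi$ is any positive definite matrix.

### A. Upper Bound

The next lemma bounds a Łojasiewicz exponent by a root count. Reading such exponents from a normalized blow-up is due to Lejeune-Jalabert and Teissier [10]. Bounding its multiplicities by an intersection number follows the idea of Ein and Lazarsfeld [4].

*Lemma 3.1:* Let $f$ be a polynomial on $\mathbf C^d$ and $E\ge1$ an integer. Suppose that, for every matrix $S$ and vector $c$, the system $\nabla f(w)=Sw+c$ has at most $E$ nonsingular solutions. Then, near every point $w_0$,

$$|f(w)-f(w_0)|^E\le C\|\nabla f(w)\|^{E+1}.$$

*Proof:* We may assume that $f$ is nonconstant, $f(w_0)=0$ and $\nabla f(w_0)=0$. Let $Y$ be the normalization of the closure of the graph of $w\mapsto[\nabla f(w)]$ in $\mathbf C^d\times\mathbf P^{d-1}$. The projection $\pi:Y\to\mathbf C^d$ is proper and surjective, and is an isomorphism over $\{\nabla f\ne0\}$. Where the $i$th homogeneous coordinate is nonzero,

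$$\nabla f\circ\pi=h\,v,\qquad h=\partial_if\circ\pi,$$

with $v$ a regular vector function and $v_i=1$. Let $H$ be an irreducible component of $\{h=0\}$, and let $a$ be the order of $h$ along $H$.

We claim that $a\le E$. Since $Y$ is normal, it is smooth at a general point of $H$. There we choose centered holomorphic coordinates $(z_0,z')$ with $h=z_0^a$. Since normalization is a finite map, we may also assume that $(\pi,v)$ restricted to $H$ is an immersion at this point. For $\tau$ near 0 and $\lambda$ near 1, put

$$w=\pi(\tau\lambda,z'),\qquad \tilde v=\lambda^av(\tau\lambda,z'),\qquad\text{so that}\qquad \nabla f(w)=\tau^a\tilde v.$$

At $\tau=0$ the map $(z',\lambda)\mapsto(w,\tilde v)$ is an immersion, because $\tilde v_i=\lambda^a$. Let $P$ and $Q$ be the Jacobians of its two components at $(0,1)$. Then $Q$ is injective on $\ker P$. We can therefore choose $S$ so that $Q-SP$ is invertible, by making it send a complement of $\ker P$ onto a complement of $Q(\ker P)$. Choose $c$ so that $\tilde v-Sw-c$ vanishes at the base point.

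By the implicit function theorem, $\tilde v-Sw-c=0$ has a nonsingular solution $(z'(\tau),\lambda(\tau))$ for each small $\tau$. We also have the identity

$$\nabla f(w)-\tau^a(Sw+c)=\tau^a(\tilde v-Sw-c).$$

Differentiating it in $(z',\lambda)$ shows that, for $\tau\ne0$, the point $w(\tau)$ is a nonsingular solution of $\nabla f(w)=\tau^a(Sw+c)$. Different small $\tau\neq0$ give different points, since $\tau\lambda(\tau)$ is injective near 0 and $\pi$ is injective where $h\ne0$. The $a$ values of $\tau$ with a common $a$th power thus give $a$ solutions of one system. This proves the claim.

Now fix $p\in\pi^{-1}(w_0)$ and a component $H$ through $p$. Since $d(f\circ\pi)=h\,v^Td\pi$, the function $f\circ\pi$ is constant on $H$, and so is zero there. Its derivative in $z_0$ is divisible by $z_0^a$, so its order along $H$ is at least $a+1$. By the claim, $E(a+1)\ge(E+1)a$. Hence $(f\circ\pi)^E/h^{E+1}$ has no polar divisor through $p$, and by normality it is regular at $p$. The lemma follows from $|h|\le\|\nabla f\circ\pi\|$ and the properness of $\pi$. ■

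*Theorem 3.1:* Let $\Phi>0$, and let $E$ be as in (I.4).

1) Every run converges to a stationary point $M_\infty$, with $\|M_k-M_\infty\|=O(k^{-1/(E-1)})$. This also holds for $J_N$ whenever the $A(i)$ span $\mathbf R^{n\times m}$.

2) If $n=2$, every run for the cost (I.1) satisfies $\|M_k-M_\infty\|=O(k^{-1/(2m-3)})$.

*Proof:* Cover $\mathcal R$ by charts in which one entry of $\mathbf y$ equals 1. In each chart, $J$ is a polynomial $f$ in $(n-1)+m$ variables. The system $\nabla f=Sw+c$ has $m$ equations of bidegree at most $(2,1)$ in $(\mathbf y,\mathbf x)$, and $n-1$ of bidegree at most $(1,2)$. The multihomogeneous Bézout theorem [12] bounds its isolated complex solutions by the coefficient of $\alpha^{n-1}\beta^m$ in $(2\alpha+\beta)^m(\alpha+2\beta)^{n-1}$. This coefficient is $E$.

Let $J_\infty=\lim J(M_k)$ and $\Delta_k=J(M_k)-J_\infty$. If some $\Delta_k$ vanishes, the run is eventually constant, so assume none does. Lemma 3.1 and compactness give, for large $k$ and $L=E+1$,

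$$\|\nabla J(M_k)\|\ge c\,\Delta_k^{1-1/L}. \tag{III.1}$$

The rate now follows by the standard argument [1]. By (I.5), $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2-2/L}$, so $\Delta_k=O(k^{-L/(L-2)})$. Also,

$$\|M_{k+1}-M_k\|\le C\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{1-1/L}}\le CL\big(\Delta_k^{1/L}-\Delta_{k+1}^{1/L}\big).$$

Summation gives convergence with error $O(k^{-1/(L-2)})$. The limit is stationary by (I.5).

For the second part, let $g(\mathbf y)=\min_{\mathbf x}J(\mathbf x,\mathbf y)$. The normal equations have a positive definite $m\times m$ matrix $B(\mathbf y)$ with quadratic entries, and a right side linear in $\mathbf y$. Therefore

$$g(\mathbf y)-J_\infty=P(\mathbf y)/\det B(\mathbf y),$$

where $P$ is a binary form of degree $2m$. Since $\Phi>0$,

$$g(\mathbf y)-g(\mathbf y^*)\asymp\sin^2\angle(\mathbf y,\mathbf y^*). \tag{III.2}$$

In particular, $P$ is not identically zero.

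The limit direction of $\mathbf y_k$ is a root of $P$. Suppose its multiplicity is $2m$. Then $P$ does not change sign, and $\Delta_k>0$ forces $P\ge0$. The root is then a global minimizer of $g$, and (III.2) shows that its multiplicity is $2<2m$, a contradiction.

So the multiplicity is at most $2m-1$. Near this root, the derivative of $g$ in the angle of $\mathbf y$ has modulus at least $c|g-J_\infty|^{1-1/(2m-1)}$. By the chain rule, its modulus at $\mathbf y_k$ is at most $C\|\nabla J(M_k)\|$. Thus (III.1) holds with $L=2m-1$. ■

Theorems 2.1 and 3.1 prove (I.3). With two rows, no correlation among the inputs can give a worse exponent than unequal variances already do.

### B. Lower Bound

In this subsection vectors are indexed from 0, and $\Sigma$ is the slice on which the first entries of $\mathbf x$ and $\mathbf y$ equal 1. Call a polynomial $q(\mathbf x,\mathbf y)$ *admissible* if

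$$q=Q(\mathbf y\mathbf x^T)-\ell(\mathbf y\mathbf x^T)^2,$$

where $Q$ is a positive definite quadratic form on $\mathbf R^{n\times m}$ and $\ell$ is linear. Admissibility is preserved on adding the square of a bilinear form, or a sufficiently small multiple of a product of two bilinear forms.

*Lemma 3.2:* Let $q_0$ be admissible, and let $D\ge2$ and $r\ge1$ be integers with $L=2(D-1)D^{r-1}\ge4$. Suppose there are analytic coordinates $(v,t_1,\dots,t_r)$ centered at a point of $\Sigma$ such that:

1) $q_0\asymp\|v\|^2$;

2) for each $i$ and each $p\in\{1,D-1,D\}$, some bilinear form $b_{i,p}$ equals $t_i^p(1+O(\|t\|))$ on $v=0$.

Then some cost (I.1) with $\Phi>0$ has a flat minimum of order $L\ge D^r$.

*Proof:* Put $u_i=b_{i+1,1}-b_{i,D}$ for $i<r$, and $s=t_1$. Then $(v,u,s)$ are coordinates. On the curve $v=u=0$ we have $t_{i+1}=t_i^D(1+o(1))$, and therefore

$$b_{r,D-1}=s^{L/2}(1+o(1)),\qquad b_{r,D}=s^{D^r}(1+o(1)).$$

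Fix a point of this curve where both forms are positive, and choose $\delta>0$ with $\delta b_{r,D-1}<b_{r,D}$ there. Define

$$q=q_0+\sum_{i<r}u_i^2+\varepsilon\,b_{r,D-1}(\delta b_{r,D-1}-b_{r,D}). \tag{III.3}$$

For $\varepsilon>0$, $q$ is negative at the chosen point. With $\omega=\|v\|+\|u\|$, its last term near the origin is

$$\varepsilon\big[\delta s^L(1+o(1))+O(|s|^{L/2}\omega+\omega^2)\big].$$

We have $C|s|^{L/2}\omega\le\delta s^L/2+C^2\omega^2/(2\delta)$. So for small $\varepsilon$, the polynomial $q$ is admissible and $q\asymp\omega^2+s^L$ near the origin.

Extend $q=Q-\ell^2$ to a quadratic form on all matrices, with associated bilinear form $q(\cdot,\cdot)$. Choose a rank-one $M^*$ with $q(M^*)=-1$. Since $q$ is positive definite on $\ker\ell$, its signature is $(nm-1,1)$. It is therefore positive definite on the $q$-orthogonal complement of $M^*$.

Put $\lambda(M)=-q(M,M^*)$ and $\|M\|_\Phi^2=q(M)+2\lambda(M)^2$. Then $\Phi>0$, and expansion gives

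$$\|M-M^*\|_\Phi^2=\tfrac12+2\big(\lambda(M)-\tfrac12\big)^2+q(M).$$

The matrix at the origin of our coordinates is nonzero and has $q=0$, so it has $\lambda\ne0$. Rescale it to $\lambda=1/2$. Near the rescaled matrix, $(\lambda-\frac12,v,u,s)$ are coordinates on $\mathcal R$, and rescaling multiplies $q$ by a positive analytic factor. This is a flat minimum of order $L$. ■

*Theorem 3.2:* Let $3\le n\le m$. Some cost (I.1) with $\Phi>0$ has a flat minimum of order

$$L\ge\max\big\{2^{n-1},\ (2m/n^2)^{n-1},\ (m/(3n))^{n-2}\big\}.$$

From a nonempty open set of starts, (I.2) converges to it with error $\asymp k^{-1/(L-2)}$.

*Proof:* We apply Lemma 3.2 to two choices of $q_0$, pad to $m$ columns, and use Lemma 2.1.

*First construction.* Let $r=n-1$ and $d\ge1$. Split $\mathbf x$ into $K=1+r(d-1)$ blocks of length $n$. The first block, $x^0$, carries the Euclidean inner product. For $1\le i\le r$ and $1\le l<d$, the block $x^{i,l}$ carries the inner product with squared norm $\|\mathbf y\|^2+ly_i^2$. With $\nu$ running over the blocks, set

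$$q_0=K\sum_\nu\|\mathbf y\|_\nu^2\|x^\nu\|_\nu^2-\Big(\sum_\nu\langle\mathbf y,x^\nu\rangle_\nu\Big)^2.$$

This is admissible. By the Cauchy–Schwarz inequality, $q_0\ge0$. For fixed $\mathbf y\ne0$, equality holds exactly when $x^\nu=c\,\mathbf y/\|\mathbf y\|_\nu^2$ with a common scalar $c$. On $\Sigma$ this means

$$x^0=\mathbf y,\qquad x^{i,l}=\frac{\mathbf y}{1+l\tau_i},\qquad \tau_i=\frac{y_i^2}{\|\mathbf y\|^2}.$$

Let $v$ be the deviation of $\mathbf x$ from these values, and let $t_i=y_i$. As a semidefinite form in $\mathbf x$, $q_0$ has a one-dimensional kernel transversal to $\Sigma$. Hence $q_0\asymp\|v\|^2$.

Partial fractions give constants $c_l$ with

$$\frac{\tau^{d-1}}{\prod_{l=1}^{d-1}(1+l\tau)}=\sum_{l=0}^{d-1}\frac{c_l}{1+l\tau}.$$

With $x^{i,0}=x^0$, the forms

$$b_{i,1}=y_ix_0^0,\qquad b_{i,2d-1}=y_i\sum_lc_lx_0^{i,l},\qquad b_{i,2d}=y_i\sum_lc_lx_i^{i,l}$$

satisfy the second hypothesis of Lemma 3.2 with $D=2d$. We obtain $L\ge(2d)^{n-1}$ using $n+n(n-1)(d-1)$ columns. The largest permitted $d$ is at least $\max\{1,m/n^2\}$, which proves the first two bounds.

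*Second construction.* For $m<6n$ the third bound follows from the first. Assume $m\ge6n$, and put $r=n-2$ and $d=\lfloor(m-n)/(2r)\rfloor$. Then $2d\ge m/n-3\ge m/(2n)$.

Let $\mathbf x$ consist of $\xi\in\mathbf R^n$ followed by complex numbers $\zeta_{i,l}$, $1\le i\le r$, $1\le l\le d$, each counted as two real entries. Put $\zeta_{i,0}=\xi_0$ and $\mathrm i=\sqrt{-1}$. Let $\omega_1,\omega_2,\dots$ list the real and imaginary parts of the bilinear forms

$$y_j\xi_{j'}-y_{j'}\xi_j,\qquad \mathbf y^T\xi-2y_0\xi_0,\qquad (y_0-\mathrm iy_i)\zeta_{i,l}-(y_0+\mathrm iy_i)\zeta_{i,l-1}.$$

For a large constant $K$, define

$$q_0=Z+K\sum_\nu\omega_\nu^2,\qquad Z=\big(\|\mathbf y\|^2-2y_0^2\big)\big(\|\mathbf x\|^2-(2+rd)\xi_0^2\big).$$

Near the point $\mathbf y=\xi=(1,0,\dots,0,1)^T$, $\zeta_{i,l}=1$ of $\Sigma$, use the coordinates

$$t_i=2\arctan y_i\ \ (1\le i\le r),\qquad v=\big(\|\mathbf y\|^2-2,\ (\xi_j-y_j)_{j\ge1},\ (\zeta_{i,l}-e^{\mathrm ilt_i})_{i,l}\big).$$

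All the $\omega_\nu$ vanish on $v=0$. Conversely, the three groups of forms successively control $\xi-\mathbf y$, $\|\mathbf y\|^2-2$ and $\zeta_{i,l}-e^{\mathrm ilt_i}$. Thus $\sum\omega_\nu^2\asymp\|v\|^2$. Both factors of $Z$ vanish on $v=0$, so $q_0\asymp\|v\|^2$ for large $K$.

On $v=0$, every real trigonometric polynomial of degree at most $d$ in $t_i$ is the value of a bilinear form. Suitable multiples of $\sin t_i$, $\sin t_i(1-\cos t_i)^{d-1}$ and $(1-\cos t_i)^d$ give the second hypothesis with $D=2d$.

It remains to prove admissibility. Put $\ell=y_0\xi_0$, and write $\equiv$ for equality of polynomials in $(\mathbf x,\mathbf y)$ modulo sums $\sum\omega_\nu\kappa_\nu$ with bilinear $\kappa_\nu$. The listed forms give

$$\xi_0^2\|\mathbf y\|^2\equiv y_0^2\|\xi\|^2\equiv\ell\,\mathbf y^T\xi\equiv2\ell^2,\qquad (y_0^2+y_i^2)|\zeta_{i,l}|^2\equiv(y_0^2+y_i^2)\xi_0^2,$$

the last by induction on $l$. Consequently,

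$$-y_0^2|\zeta_{i,l}|^2\equiv y_i^2|\zeta_{i,l}|^2+\xi_0^2\sum_{j\ne0,i}y_j^2-2\ell^2,$$

and

$$Z\equiv(\|\mathbf y\|^2-2y_0^2)\|\mathbf x\|^2\equiv\|M\|^2+P(M)-4(1+rd)\ell^2,$$

where $P$ is a sum of squares of linear forms. Therefore $q_0+4(1+rd)\ell^2$ is represented by the quadratic form

$$\|M\|^2+P+\sum_\nu(\omega_\nu\kappa_\nu+K\omega_\nu^2)\ \ge\ \|M\|^2-\frac1{4K}\sum_\nu\kappa_\nu^2.$$

This is positive definite for large $K$. Lemma 3.2 now gives $L\ge(2d)^{n-2}$, which proves the third bound. ■

Theorems 3.1 and 3.2 prove (I.4). With finitely many noisy equations, the slow limit can be the least squares solution itself.

*Corollary 3.1:* Let $3\le n\le m$ and $N=nm$. There are data $d_i$ and matrices $A(i)$ spanning $\mathbf R^{n\times m}$ for which a global minimizer of $J_N$ is flat of order $L\ge\max\{2,2m/n^2\}^{n-1}$. From a nonempty open set of starts, the algorithm applied to $J_N$ converges to it with error $\asymp k^{-1/(L-2)}$.

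*Proof:* In the first construction, replace the last term of (III.3) by $b_{r,D}^2$. The resulting $q=Q-\ell^2$ is admissible and nonnegative on $\mathcal R$. Near the base point, $q\asymp\|v\|^2+\|u\|^2+s^{2D^r}$, and $\ell\ne0$ because $Q>0$. After rescaling to $\ell=1$, the base point is a global minimizer of

$$Q-2\ell+1=(\ell-1)^2+q,$$

and is flat of order $2D^r$. Up to an additive constant, every strictly convex quadratic function of $M$ is a cost $J_N$ with $N=nm$. Lemma 2.1 applies because its proof uses only (I.5) and (II.1). ■

## IV. EXAMPLES

For the inputs of Theorem 2.1, the constant in the rate can also be computed. The update of $\mathbf y$ is a Newton step with Hessian $2\,\mathrm{diag}(h_1,h_2)$, where $h_j=\sum_l\sigma_{jl}^2x_l^2$. Its gradient is $g'(z)\nabla z$, with $z=(y_1+y_2)/(y_2-y_1)$. At the flat point,

$$\nabla z=(\tfrac12,\tfrac12)^T,\qquad h_1=\frac{2m-3}8,\qquad h_2=\frac{2m+1}8.$$

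By (II.3), a run with small $z_1<0$ therefore satisfies

$$z_{k+1}=z_k+\frac{(2m-1)^2}{2(2m-3)}z_k^{2m-2}\big(1+O(z_k)\big),\qquad |z_k|\sim\Big(\frac2{(2m-1)^2k}\Big)^{1/(2m-3)}.$$

Table I evaluates this asymptotic formula. Its entries are not simulation results.

TABLE I. STEPS TO REACH A GIVEN $|z_k|$, FROM THE ASYMPTOTIC FORMULA

| $m$ | Rate | $10^{-1}$ | $10^{-2}$ |
|---|---|---|---|
| 4 | $k^{-1/5}$ | $4.1\times10^{3}$ | $4.1\times10^{8}$ |
| 6 | $k^{-1/9}$ | $1.7\times10^{7}$ | $1.7\times10^{16}$ |
| 10 | $k^{-1/17}$ | $5.5\times10^{14}$ | $5.5\times10^{31}$ |

For $m=4$, the standard deviations in column $l$ are the cosine and sine of $20l$ degrees. Padding gives the same rate $k^{-1/5}$ for $n=3$, $m=4$, the dimensions in which the simulations of [2] converge in four steps.
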